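\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathrm{Prob}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cost}{\textsc{Cost}}
\newcommand{\ecost}{\textsc{ECost}}
\newcommand{\op}{\mathrm{opt}}
\newcommand{\mreg}{\mathrm{MReg}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\FR}{\mathrm{FR}}

\title{Reaction Time and Regret for Linear Dynamics\\ with Unknown Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study a linear control problem with time horizon $T$, known growth rate $a$, and unknown control coefficient $b\in[-1,1]$. Carruth showed that a player who reacts instantly can come within a constant factor of the optimal cost, uniformly in $a$. We ask how quickly the player has to react. For known $b$, a reaction time $h$ of order $1/a$ is enough. For unknown $b$, we show that a constant factor is achievable as $a\to\infty$ if and only if $h=O(a^{-2}\log a)$, and that the best factor tends to $e^{4c}$ when $a^2Th/\log a\to c$. For slower players we find the best factor up to a polynomial in $a$ and $T$. For fixed $a$ and $h$, it is $\exp(2a\sqrt{hT}+O(\log T))$.
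\end{abstract}

\section{Introduction}

This paper is about the effect of a delay on a player who has to learn what the control does while using it. The setting is agnostic control \cite{carruth,almost,bounded,mult}: the time horizon is fixed, no prior is given, and the player is compared with an opponent who knows the dynamics.

A particle with position $q(t)$ is governed by
\begin{equation}\label{eq:sde}
dq(t)=(aq(t)+bu(t))\,dt+dW(t),\qquad q(0)=q_0,
\end{equation}
where $W$ is a standard Brownian motion and $u$ is our control. We know the growth rate $a$, the starting position $q_0\neq0$, and the time horizon $T$. About $b$ we know only that $|b|\le1$. Thus the control may have lost any fraction of its effect, and it may be reversed. A strategy $\sigma$ for choosing $u$ incurs
\[
\cost(\sigma,b)=\int_0^T\big(q(t)^2+u(t)^2\big)\,dt,
\]
with expected value $\ecost(\sigma,b)$. Let $\ecost_\op(b)$ be the least expected cost available to an opponent who knows $b$ and reacts instantly. The \emph{worst-case regret} of $\sigma$ is
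\[
\mreg^*(\sigma)=\sup_{|b|\le1}\frac{\ecost(\sigma,b)}{\ecost_\op(b)}.
\]

For $|q_0|\ge1$, Carruth \cite{carruth} constructed a strategy whose regret is bounded independently of $a$, even for $b$ ranging over all of $\R$. When $a$ is large and positive, that strategy runs up to $aT$ tests of increasing strength. Each test lasts for a time $O(a^{-3})$, and its outcome is acted on at once. This is far shorter than the time $1/a$ in which the particle moves appreciably. Is such speed needed?

We say that a strategy has \emph{reaction time} $h>0$ if $u(t)$ depends only on the history of $q$ up to time $t-h$, and possibly on coin flips (see Section \ref{sec:strategies}). The size of $u$ is unrestricted. We study
\[
\cR=\cR(a,T,h)=\inf\{\mreg^*(\sigma):\sigma\text{ has reaction time }h\}.
\]
A player who knows $b$ and has reaction time $h$ can achieve regret at most $e^{3ah}$, whatever the horizon (Remark \ref{rmk:known}). So the delay alone is harmless when $h=O(1/a)$, and by \cite{carruth} ignorance of $b$ alone is harmless. Our first theorem shows that together they are not. Define
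\begin{equation}\label{eq:r}
r=r(T,h)=\min_{m=0,1,2,\dots}\max\Big\{mh,\ \frac{T}{m+1}\Big\}.
\end{equation}
Taking $m=\lfloor\sqrt{T/h}\rfloor$, and noting that $r(r+h)\ge Th$, we see that
\begin{equation}\label{eq:rsqrt}
\sqrt{Th}-h/2\le r\le\sqrt{Th}.
\end{equation}

\begin{thm}\label{thm:slow}
Fix $q_0\ne0$. There is a constant $C$ such that for all $a\ge1$, $T\ge1/a$ and $0<h\le T/4$ we have
\[
|\log\cR-2ar|\le C\log(2+a+T).
\]
\end{thm}

For example, if $T$ is fixed and $h=1/a$, then $\cR=\exp(2\sqrt{aT}+O(\log a))$ as $a\to\infty$. If $a\ge 1$ and $h$ are fixed, then $\cR=\exp(2a\sqrt{hT}+O(\log T))$ as $T\to\infty$.

To find out when the regret is bounded we need a finer result. For $a\ge1$, let $\rho$ be the positive solution of
\begin{equation}\label{eq:rho}
\rho\,(\rho+\log a)=4a^2Th,\qquad\text{and let}\qquad\theta=\rho+\log a.
\end{equation}

\begin{thm}\label{thm:fast}
Fix $q_0\ne0$ and $T>0$. There are constants $A,C$ such that for all $a\ge A$ and $0<h\le a^{-3/2}$ we have
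\[
|\log\cR-\rho|\le C(1+\rho)\frac{\log\theta}{\theta}.
\]
\end{thm}

\begin{cor}\label{cor}
Fix $q_0\neq0$ and $T>0$, let $h=h(a)>0$, and let $a\to\infty$.
\begin{enumerate}[label=\emph{(\Alph*)}]
\item $\cR$ remains bounded if and only if $h=O(a^{-2}\log a)$.
\item If $a^2Th/\log a\to c\in[0,\infty)$, then $\cR\to e^{4c}$.
\item If $h\to0$, then $\log\cR=(1+o(1))\rho+o(1)$.
\end{enumerate}
\end{cor}

Some bound on $b$ is needed once $h>0$. The noise arriving before time $h$ costs us a fixed positive amount, whereas $\ecost_\op(b)\to0$ as $|b|\to\infty$. The value of the bound is unimportant. Replacing $q(t),u(t)$ by $\sqrt B\,q(t/B)$, $\sqrt B\,u(t/B)$ turns the range $|b|\le B$ into $|b|\le1$, and it preserves the regret and the quantities $ar$ and $a^2Th$.

Here is an informal account of \eqref{eq:rho}. Call $\int u^2dt$ the \emph{energy} of a control. To notice $b$ at all we must spend energy about $b^{-2}$, and the opponent pays about $ab^{-2}$. Suppose we aim for regret $R$ and have so far noticed nothing. The true $b$ may lie just below the size that we have ruled out, so our next test can have at most about $aR$ times the energy of the last. We may not give up until the energy is roughly $e^{2aT}$, the cost of doing nothing. This takes $n\approx 2aT/\log(aR)$ tests, and we must wait a time $h$ for the outcome of each. Meanwhile $q^2$ grows by the factor $e^{2anh}$, which should be at most $R$. Equality gives \eqref{eq:rho} with $\rho=\log R$.

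The lower bounds make this argument rigorous for every strategy, including those that randomize or that overlap their tests. The main step is Lemma \ref{lem:energy}, which limits how fast energy can be spent when $b=0$.

For the upper bounds we use two strategies. The strategy $\SR$ (slow reactions) makes its tests so reliable that their failure can be ignored, and it pays a polynomial factor for doing so. The strategy $\FR$ (fast reactions) uses cheap tests, followed by the optimal feedback for its guess at $b$. Its guess is wrong too often to be trusted, since an unnoticed mistake can cost a factor exponential in $a$. It therefore monitors its projected cost, and switches to $\SR$ if that cost becomes too large.

Several ingredients come from earlier work. Short tests of geometrically increasing strength, abandoned when $|b|$ is about $e^{-aT}$, are the main idea of \cite{carruth}. Switching to a safer strategy to contain a rare mistake is done in \cite{almost,mult}, where $a$ is unknown and $b=1$. The search for the size of $b$ resembles online bidding \cite{bidding}, and averaging over a logarithmically distributed target, as in Lemma \ref{lem:energy}, is a familiar device for such problems. Compensating for a delay by prediction, when the dynamics are known, is classical \cite{kleinman}.

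Control with an unknown gain has a long history; see, e.g., \cite{helmersson}. Recently, Rantzer \cite{rantzer} treated worst-case disturbances in discrete time with the gain bounded away from zero, and Jia \cite{jia} obtained sharp minimax results for gains near zero in a model with no exponential growth and no delay. Xue and Guo \cite{xue} showed that slow sampling can make it impossible to stabilize a class of uncertain nonlinear systems. We know of no earlier result on how the regret for \eqref{eq:sde} depends on the reaction time.

The paper is organized as follows. Section \ref{sec:prelim} contains estimates for the problem with known $b$. Section \ref{sec:strategies} defines strategies and introduces the controls from which ours are built, and Section \ref{sec:conventions} fixes conventions. We prove the lower bounds in Section \ref{sec:lower}, and the upper bounds in Sections \ref{sec:slow} and \ref{sec:fast}.

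\section{Preliminaries}\label{sec:prelim}

We always assume that $a\ge1$, $T\ge1/a$, and $b,\beta\in[-1,1]$. In this section, $C$ and $c$ denote positive absolute constants whose values may change from line to line.

Let $\kappa(s,b)$ solve the Riccati equation
\begin{equation}\label{eq:riccati}
\partial_s\kappa=1+2a\kappa-b^2\kappa^2,\qquad\kappa(0,b)=0.
\end{equation}
With $\gamma=\sqrt{a^2+b^2}$, the solution is given by
\begin{equation}\label{eq:kappa}
\frac1{\kappa(s,b)}=\frac{b^2}{a+\gamma}+\frac{2\gamma}{e^{2\gamma s}-1}.
\end{equation}
In particular, $\kappa(s,0)=(e^{2as}-1)/(2a)$.

\begin{lem}\label{lem:kappa}
The following hold for $0<s\le T$.
\begin{enumerate}[label=\emph{(\Alph*)}]
\item $\kappa(s,b)$ increases with $s$ and decreases with $|b|$. The product $b^2\kappa(s,b)$ increases with $|b|$, and it is at most $2a+1\le3a$.
\item We have
\[
\frac14\Big(\frac{b^2}a+\frac1{\kappa(s,0)}\Big)\le\frac1{\kappa(s,b)}\le\frac{b^2}{2a}+\frac1{\kappa(s,0)}.
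\]
If $s\ge1/a$, then $1/\kappa(s,b)\le b^2/(2a)+3ae^{-2as}$.
\item If $\beta\ne0$ and $\mu=\max\{1,b^2/\beta^2\}$, then
\[
\max\Big\{1,\frac{\kappa(s,b)}{\kappa(s,\beta)}\Big\}\le16\mu\,\frac{\kappa(T,b)}{\kappa(T,\beta)}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Monotonicity in $s$ and the bound $b^2\kappa\le a+\gamma\le 2a+1$ follow from \eqref{eq:kappa}. Monotonicity in $|b|$ follows by comparing solutions of \eqref{eq:riccati}, and of the equation $y'=b^2+2ay-y^2$ satisfied by $y=b^2\kappa$. This proves (A).

By (A) we have $b^2/a\le3/\kappa(s,b)$ and $1/\kappa(s,0)\le1/\kappa(s,b)$, which gives the lower bound in (B). The upper bounds follow from \eqref{eq:kappa}, because $x/(e^x-1)$ is decreasing and $2/(1-e^{-2})<3$.

If $|b|\ge|\beta|$, then (A) shows that the left side of (C) is $1$ and the right side is at least $16$. If $|b|\le|\beta|$, then $f(y)=(\beta^2/a+y)/(b^2/a+y)$ is nonincreasing in $y>0$, and (B) gives
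\[
1\le\frac{\kappa(s,b)}{\kappa(s,\beta)}\le4f\Big(\frac1{\kappa(s,0)}\Big)\le4f\Big(\frac1{\kappa(T,0)}\Big)\le16\frac{\kappa(T,b)}{\kappa(T,\beta)}.\qedhere
\]
\end{proof}

In the next two lemmas, the particle starts at a time $s\in[0,T]$ from a position $q(s)=x$ and obeys the equation in \eqref{eq:sde}. We define
\begin{align}
J_b(s,x)&=\kappa(T-s,b)\,x^2+\int_0^{T-s}\kappa(t,b)\,dt,\notag\\
G_\beta(t)&=\int_s^t(q^2+u^2)\,dt'+\kappa(T-t,\beta)\,q(t)^2.\label{eq:G}
\end{align}
For every $\beta$, the quantity $G_\beta(T)$ is the cost incurred after time $s$. Part (A) of the next lemma is the standard completion of the square; see \cite{astrom}.

\begin{lem}\label{lem:square}
Let $u$ be an adapted control with $\E\int_s^Tu^2dt<\infty$.
\begin{enumerate}[label=\emph{(\Alph*)}]
\item $G_b$ is a nonnegative submartingale, and
\[
\E[G_b(T)]=J_b(s,x)+\E\int_s^T\big(u(t)+b\,\kappa(T-t,b)\,q(t)\big)^2dt.
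\]
\item If $s\le t\le\min\{T,s+2/a\}$, then
\[
\E[G_b(t)]\le C\Big((1+x^2)\,\kappa(T-s,b)+\E\int_s^tu^2dt'\Big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Write $\kappa=\kappa(T-t,b)$. It\^o's formula and \eqref{eq:riccati} give
\[
dG_b=\big[\kappa+(u+b\kappa q)^2\big]dt+2\kappa q\,dW.
\]
The last term is a martingale because $\E\int_s^T q^2dt<\infty$. This proves (A). Since $b^2\kappa\le3a$, the drift is at most $\kappa+2u^2+6aG_b$, and Gronwall's inequality gives (B).
\end{proof}

Lemma \ref{lem:square}(A) shows that $\ecost_\op(b)=J_b(0,q_0)$. Hence
\begin{equation}\label{eq:opt}
q_0^2\,\kappa(T,b)\le\ecost_\op(b)\le(q_0^2+T)\,\kappa(T,b).
\end{equation}

We next show that the optimal feedback tolerates a small error in $b$ together with a short delay. By \emph{delayed feedback with guess $\beta$, started at time $s$}, we mean the control
\begin{equation}\label{eq:feedback}
u(t)=\begin{cases}0&\text{for }s\le t<s+h,\\-\beta\,\kappa(T-t,\beta)\,q(t-h)&\text{for }s+h\le t\le T.\end{cases}
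\end{equation}

\begin{lem}\label{lem:feedback}
Suppose that $b\neq0$, that $|\beta-b|\le\varepsilon|b|$, and that $\varepsilon+ah$ is less than a small absolute constant. Then the control \eqref{eq:feedback} satisfies
\begin{enumerate}[label=\emph{(\Alph*)}]
\item $\E[G_b(T)]\le\big(1+C(\varepsilon+ah)\big)J_b(s,x)$,
\item $\E\big[\sup_{s\le t\le T}G_\beta(t)^2\big]\le C\,J_b(s,x)^2$.
\end{enumerate}
\end{lem}

\begin{proof}
The closed loop is linear, so $q$ is a continuous Gaussian process and $\E[G_b(T)]<\infty$. Write $\kappa=\kappa(T-t,b)$. By Lemma \ref{lem:kappa}(A), the ratio $\kappa(T-t,\beta)/\kappa$ lies between $1$ and $b^2/\beta^2$. For $t\ge s+h$ we therefore have $b\kappa\,q(t-h)=-(1+O(\varepsilon))u(t)$. Also,
\[
q(t)=e^{ah}q(t-h)+\int_{t-h}^te^{a(t-t')}\big(bu(t')\,dt'+dW(t')\big).
\]
Using $b^2\kappa\le3a$, we deduce that
\[
\E\big[(u+b\kappa q)^2(t)\big]\le C(\varepsilon+ah)^2\,\E[u(t)^2]+Ca^2h\int_{t-h}^t\E[u(t')^2]\,dt'+Cah\,\kappa.
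\]
For $t<s+h$ we have $u=0$, and the left side is at most $Ca\kappa\,(x^2+h)$. We integrate in $t$ and apply Lemma \ref{lem:square}(A) to get
\[
\E[G_b(T)]\le(1+Cah)J_b(s,x)+C(\varepsilon+ah)^2\,\E[G_b(T)].
\]
This implies (A).

A normal random variable $Y$ with any mean satisfies $\E[Y^4]\le3(\E[Y^2])^2$. Hence $\E[G_b(T)^2]\le3(\E[G_b(T)])^2$, by Minkowski's inequality. Since $G_\beta\le2G_b$, Part (B) follows from (A) and Doob's $L^2$ inequality.
\end{proof}

\section{Strategies with a reaction time}\label{sec:strategies}

A \emph{strategy with reaction time $h$} is a Borel rule that determines $u(t)$ from $t$, a random seed independent of $W$, and the path $(q(s))_{0\le s\le\max\{0,t-h\}}$. We require that $u\in L^2[0,T]$ for every seed and every continuous path. The rule may depend on $a,T,h,q_0$, but not on $b$. Equation \eqref{eq:sde} then has a unique solution, obtained by solving on successive intervals of length $h$. Note that $\cR$ is nondecreasing in $h$.

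We write $\prob_b$ for the joint law of the seed and the path, $\E_b$ for the corresponding expectation, and $\cF_t$ for the sigma-algebra generated by the seed and the path up to time $\min\{t,T\}$. We have the following property:
\begin{equation}\label{eq:batch}
\text{for each integer $k\ge0$, the control up to time $(k+1)h$ is $\cF_{kh}$-measurable.}
\end{equation}
Applying the Cameron--Martin formula on each interval $[kh,(k+1)h]$, we find that the density of $\prob_b$ with respect to $\prob_0$ on $\cF_t$ is
\begin{equation}\label{eq:L}
L_b(t)=\exp\Big(bM(t)-\frac{b^2}2\int_0^tu^2ds\Big),\qquad M(t)=\int_0^tu\,(dq-aq\,ds).
\end{equation}
Here and in Section \ref{sec:lower} we set $u=0$ after time $T$.

\begin{rmk}\label{rmk:known}
A player who knows $b$ and has reaction time $h$ may use the predictor $u(t)=-b\,\kappa(T-t,b)\,\E_b[q(t)\,|\,\cF_{\max\{0,t-h\}}]$, as in \cite{kleinman}. The prediction error has variance at most $(e^{2ah}-1)/(2a)$. By Lemma \ref{lem:square}(A) and the bound $b^2\kappa\le3a$, this player's regret is at most $1+\frac32(e^{2ah}-1)\le e^{3ah}$.
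\end{rmk}

It will be convenient to work with
\begin{equation}\label{eq:X}
X(t)=e^{-at}q(t)=q(0)+b\int_0^te^{-as}u\,ds+N(t),\qquad N(t)=\int_0^te^{-as}dW(s).
\end{equation}
Since $N$ is a deterministic time change of Brownian motion, we have
\begin{equation}\label{eq:N}
\prob\Big[\sup_{t\ge s}|N(t)-N(s)|\ge ze^{-as}\Big]\le2e^{-az^2}\qquad\text{for all }s,z\ge0.
\end{equation}

We now describe the controls from which our strategies are built. Let $0<\tau\le1/a$ and $\ell=h+\tau$. For $j\ge1$, \emph{Epoch $j$} is the interval $[(j-1)\ell,j\ell)$. Its \emph{window} is the initial segment of length $\tau$, which ends at time $s_j=j\ell-h$. We put $s_0=0$. The history up to time $s_j$ is available when Epoch $j+1$ begins.

On $[0,\tau]$, let $\phi$ be the multiple of $e^{-as}$ for which $\int e^{-as}\phi\,ds=1$, and let $\psi$ be a smooth function with $\int\psi^2ds=1$ and $\int e^{-as}\psi\,ds=0$. Extend both by zero. In Epoch $j$, a \emph{probe of size $p>0$} is the control $p\,\psi(t-(j-1)\ell)$, and a \emph{push of size $w\in\R$} is the control $w\,\phi(t-(j-1)\ell)$. We may apply both at once by adding them. As long as we use only probes and pushes, the following hold.
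\begin{enumerate}[label=(P.\arabic*)]
\item\label{p1} A probe of size $p$ has energy $p^2$. Since $\psi$ is orthogonal to $\phi$, a probe in Epoch $j$ yields the \emph{estimate}
\[
\frac1p\int\psi(t-(j-1)\ell)\,(dq-aq\,dt)=b+\frac{\zeta_j}p,
\]
where the $\zeta_j=\int\psi(t-(j-1)\ell)\,dW(t)$ are independent standard normal random variables.
\item\label{p2} A push of size $w$ has energy at most $e^2w^2/\tau$. If Epoch $j+1$ contains a push of size $w$, with or without a probe, then
\[
X(s_{j+1})=X(s_j)+bwe^{-aj\ell}+N(s_{j+1})-N(s_j).
\]
\item\label{p3} For $s_j\le t\le s_{j+1}$ we have
\[
\big|q(t)-e^{at}\big(X(s_j)+N(t)-N(s_j)\big)\big|\le e\cdot(\text{energy spent in Epoch }j+1)^{1/2}.
\]
\end{enumerate}
Properties \ref{p2} and \ref{p3} follow from \eqref{eq:X}, the Cauchy--Schwarz inequality, and $\tau\le1/a\le1$.

\section{Conventions for the proofs of the theorems}\label{sec:conventions}

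In the proof of Theorem \ref{thm:slow} (Sections \ref{sec:lowslow} and \ref{sec:slow}):
\begin{itemize}
\item We assume that $h\le T/4$, and we write $P=2+a+T$.
\item Constants may depend on $q_0$ in Section \ref{sec:lowslow}, and they are absolute in Section \ref{sec:slow}. Since $P\ge3$, constant factors can be absorbed into $P^C$.
\end{itemize}
In the proof of Theorem \ref{thm:fast} (Sections \ref{sec:lowfast} and \ref{sec:fast}):
\begin{itemize}
\item Constants may depend on $q_0$ and $T$. We assume that $h\le a^{-3/2}$ and $a\ge A$, where $A$ is a large constant chosen last.
\item By \eqref{eq:rho} we have $\rho\le2\sqrt T\,a^{1/4}$. Therefore $\theta$ is large, and
\begin{equation}\label{eq:theta}
e^\theta=ae^\rho,\qquad\log a\le\theta\le Ca^{1/4},\qquad ah\le a^{-1/2}\le1/\theta.
\end{equation}
\end{itemize}
In Sections \ref{sec:slow} and \ref{sec:fast} we fix $b\in[-1,1]$ and drop the subscript from $\prob_b$ and $\E_b$. No constant depends on $b$.

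\section{The lower bounds}\label{sec:lower}

Throughout this section, $\sigma$ is a strategy with reaction time $h$ and finite worst-case regret $R\ge1$. We set
\[
D=8a(q_0^2+T)R,\qquad H_k=1+\int_0^{kh}u^2dt.
\]

\subsection{A speed limit for testing}

The first lemma says that when $b=0$, the energy can grow by little more than a factor $D$ per reaction time.

\begin{lem}\label{lem:energy}
For every integer $n\ge1$ and every $\lambda>0$,
\[
\prob_0\big[H_n\ge e^{n\lambda}\big]\le\frac{D\lambda}{e^\lambda-1}.
\]
\end{lem}

\begin{proof}
Let $0<b\le1$. By \eqref{eq:opt}, Lemma \ref{lem:kappa}(A) and $aT\ge1$,
\begin{equation}\label{eq:budget}
\E_{\pm b}[b^2H_n]\le1+3a(q_0^2+T)R\le D/2.
\end{equation}
The events $\cA_k=\{H_{k-1}\le b^{-2}<H_k\}$, for $1\le k\le n$, are disjoint. By \eqref{eq:batch}, both $H_k$ and $\cA_k$ are $\cF_{(k-1)h}$-measurable. On $\cA_k$, formula \eqref{eq:L} and the inequality $\cosh\ge1$ give
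\[
L_b((k-1)h)+L_{-b}((k-1)h)\ge2e^{-1/2}>1.
\]
Combining this with \eqref{eq:budget}, we get
\begin{equation}\label{eq:overshoot}
\sum_{k=1}^n\E_0[b^2H_k\one_{\cA_k}]\le\sum_{k=1}^n\big(\E_b[b^2H_k\one_{\cA_k}]+\E_{-b}[b^2H_k\one_{\cA_k}]\big)\le D.
\end{equation}

Now put $b^2=e^{-y}$ and integrate \eqref{eq:overshoot} over $0\le y\le n\lambda$. Let $y_k=\min\{\log H_k,n\lambda\}$, so that $y_0=0$. The integral of $b^2H_k\one_{\cA_k}$ is
\[
\int_{y_{k-1}}^{y_k}e^{-y}H_k\,dy\ge e^{y_k-y_{k-1}}-1.
\]
Hence
\[
\E_0\Big[\sum_{k=1}^n(e^{y_k-y_{k-1}}-1)\Big]\le Dn\lambda.
\]
The sum is nonnegative. By convexity, it is at least $n(e^\lambda-1)$ when $y_n=n\lambda$. The lemma follows from Markov's inequality.
\end{proof}

The second lemma says that a value of $b$ too small to have been noticed is expensive.

\begin{lem}\label{lem:unnoticed}
Let $0<\delta<1$ and $\lambda>0$ satisfy $D\lambda/(e^\lambda-1)\le\delta^2$. Let $n\ge0$ be an integer, and suppose that
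\[
nh\le t\le\min\{(n+1)h,T\},\qquad0<b\le\delta^2e^{-n\lambda/2}.
\]
Then, for a constant $C_0\ge1$ depending only on $q_0$,
\[
R\cdot\ecost_\op(b)\ge(1-C_0\delta)\,q_0^2\,e^{2at}\,\kappa(T-t,b).
\]
\end{lem}

\begin{proof}
Define the $\cF_{nh}$-measurable event
\[
\cA=\Big\{\int_0^{nh}u^2ds<e^{n\lambda}\ \text{ and }\ |M(nh)|\le\delta^{-1}e^{n\lambda/2}\Big\}.
\]
Under $\prob_0$ we have $M=\int u\,dW$. If we stop $M$ when the energy reaches $e^{n\lambda}$, its second moment is at most $e^{n\lambda}$. Chebyshev's inequality and Lemma \ref{lem:energy} therefore give $\prob_0[\cA^c]\le2\delta^2$. (If $n=0$, then $\cA^c$ is empty.) On $\cA$ we have $L_{\pm b}(nh)\ge e^{-2\delta}$.

By \eqref{eq:batch}, the quantity $v=\int_{nh}^te^{-as}u\,ds$ is $\cF_{nh}$-measurable. So \eqref{eq:X} implies that $\E_{\pm b}[X(t)^2\,|\,\cF_{nh}]\ge(X(nh)\pm bv)^2$. Changing measure and averaging over the two signs, we obtain
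\[
\tfrac12\big(\E_b[X(t)^2]+\E_{-b}[X(t)^2]\big)\ge e^{-2\delta}\,\E_0[X(nh)^2\one_\cA].
\]
Under $\prob_0$ we have $X(nh)=q_0+N(nh)$, where $N(nh)$ has mean $0$ and variance at most $1/2$. Hence
\[
\E_0[X(nh)^2\one_\cA]\ge q_0^2\,\prob_0[\cA]-2q_0\,\E_0[N(nh)\one_{\cA^c}]\ge q_0^2(1-2\delta^2)-2|q_0|\delta.
\]
Finally, the submartingale property in Lemma \ref{lem:square}(A) gives
\[
R\cdot\ecost_\op(b)\ge\ecost(\sigma,\pm b)\ge\kappa(T-t,b)\,e^{2at}\,\E_{\pm b}[X(t)^2].
\]
The last three inequalities prove the lemma.
\end{proof}

\subsection{The lower bound in Theorem \ref{thm:slow}}\label{sec:lowslow}

We must show that
\begin{equation}\label{eq:lowslow}
R\ge P^{-C}e^{2ar}.
\end{equation}
Since $R\ge1$, we may assume that $r>1/a$. Let $\delta=1/(2C_0)$ and $\lambda=2ar$. We have $r\le T$, so $2\le\lambda\le2aT$. If $D\lambda/(e^\lambda-1)>\delta^2$, then \eqref{eq:lowslow} follows from the definition of $D$.

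Otherwise, take
\[
t=r-1/a,\qquad n=\lfloor t/h\rfloor,\qquad b=\delta^2e^{-a(T-r)}.
\]
Because $nh<r$, definition \eqref{eq:r} forces $T/(n+1)\ge r$. Thus $nr\le T-r$, and $b\le\delta^2e^{-n\lambda/2}$. Since $T-t\ge1/a$, Lemma \ref{lem:kappa}(B) gives $1/\kappa(T-t,b)\le Cab^2$. Also, $\ecost_\op(b)\le3a(q_0^2+T)/b^2$. Lemma \ref{lem:unnoticed} now gives \eqref{eq:lowslow}.

\subsection{The lower bound in Theorem \ref{thm:fast}}\label{sec:lowfast}

We may assume that $R\le e^\rho$, so that $D\le Ce^\theta$. Take
\[
\delta=\frac1\theta,\qquad\lambda=\theta+4\log\theta,\qquad t=\frac{(2aT-3\sqrt a)\,h}{\lambda},\qquad n=\Big\lfloor\frac th\Big\rfloor,\qquad b=e^{-aT+\sqrt a}.
\]
Then $D\lambda/(e^\lambda-1)\le C\theta^{-3}\le\delta^2$, and $\delta^2e^{-n\lambda/2}\ge\theta^{-2}e^{-aT+3\sqrt a/2}\ge b$. By \eqref{eq:rho} and \eqref{eq:theta},
\begin{equation}\label{eq:tlow}
\rho\Big(1-C\frac{\log\theta}\theta\Big)\le2at\le\rho\le\sqrt a.
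\end{equation}
In particular $T-t\ge1/a$, and Lemma \ref{lem:unnoticed} applies. Lemma \ref{lem:kappa}(B) gives
\[
\frac1{\kappa(T-t,b)}\le\frac{b^2}{2a}\big(1+6a^2e^{-\sqrt a}\big).
\]
To estimate the opponent's cost, we use $\kappa(s,b)\le e^{2as}/(2a)$ for $s\le T-a^{-1/2}$, and $\kappa(s,b)\le(2a+1)/b^2$ for larger $s$. This yields
\[
\ecost_\op(b)\le\frac{(2a+1)q_0^2+1+3\sqrt a}{b^2}\le\Big(1+\frac C\theta\Big)\frac{2aq_0^2}{b^2}.
\]
We conclude from Lemma \ref{lem:unnoticed} that $R\ge(1-C/\theta)e^{2at}$. Together with \eqref{eq:tlow}, this proves the lower bound in Theorem \ref{thm:fast}.

\begin{rmk}
This section used the reaction time only through \eqref{eq:batch}. The lower bounds therefore also hold for a player who sees the whole past, without delay, at the times $0,h,2h,\dots$. In particular, they hold for sampled-data control with period $h$.
\end{rmk}

\section{The strategy for slow reactions}\label{sec:slow}

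In this section we prove the following lemma. By \eqref{eq:opt}, it implies the upper bound in Theorem \ref{thm:slow}.

\begin{lem}\label{lem:SR}
Let $a\ge1$, $T\ge1/a$ and $0<h\le T/4$. For every starting position $x\in\R$ and every $|b|\le1$, the strategy $\SR$ defined below satisfies
\[
\ecost(\SR,b)\le P^Ce^{2ar}(1+x^2)\,\kappa(T,b),
\]
where $C$ is an absolute constant. The strategy has reaction time $h$, and it makes no use of $x$ before time $h$.
\end{lem}

We use the Epochs of Section \ref{sec:strategies} with $\tau=1/(a^2T)$, and we set
\[
\bar r=r+1/a,\qquad\omega=e^{-a\bar r},\qquad n=\lceil T/\bar r\rceil-1,\qquad z=P^2,\qquad y=|x|+z.
\]
We claim that
\begin{equation}\label{eq:omega}
\omega^{n+1}\le e^{-aT}<\omega^n,\qquad e^{an\ell}\le\frac1\omega,\qquad e^{a(\ell+h)}\le\frac1\omega\le e^{2aT}.
\end{equation}
The first assertion restates $n\bar r<T\le(n+1)\bar r$. If $m$ attains the minimum in \eqref{eq:r}, then $m+1\ge T/r>n$, and so $nh\le mh\le r$. Also $n<aT$, so $n\tau\le1/a$. This proves the second assertion. Finally, $h\le T/4$ implies that $r\ge2h$, as one sees by treating $m\le1$ and $m\ge2$ separately in \eqref{eq:r}. Hence $\ell+h\le\bar r\le2T$.

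The strategy $\SR$ proceeds as follows.

\medskip
\noindent\underline{Testing}: In Epoch $j$, for $j=1,\dots,n$, we apply a probe of size $z\omega^{-j}$ and obtain an estimate $b_j$. We stop at the first index $k$ for which $|b_k|\ge3\omega^k$, and we then say that Testing \emph{succeeds}. If there is no such $k\le n$, then Testing \emph{fails}, and we set $u=0$ for the rest of the game.

\smallskip
\noindent\underline{First push}: If Testing succeeds, then in Epoch $k+1$ we apply a push of size $-e^{ak\ell}X(s_k)/b_k$ together with a probe of size $8z/(\omega|b_k|)$. Let $\tilde b$ be the resulting estimate. We define a target
\[
X^*=\begin{cases}0&\text{if }k<n,\\(1-\tilde b/b_k)\,X(s_k)&\text{if }k=n.\end{cases}
\]

\noindent\underline{Later pushes}: For $j\ge k+1$, in Epoch $j+1$ we apply a push of size $-e^{aj\ell}(X(s_j)-X^*)/\tilde b$.

\smallskip
\noindent\underline{Safety rule}: We omit any push whose size is undefined or exceeds $3ye^{3aT}$ in absolute value.
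\medskip

When $k=n$, the target $X^*$ is our estimate of the amount by which the first push missed. By the time we learn this amount it may be too expensive to correct, but we will see that we can afford to leave it alone.

For convenience we let the process run to the end of Epoch $j^*=\lceil T/\ell\rceil\le P^4$, and we count only the cost up to time $T$. Let $\cG$ be the event that
\[
|\zeta_j|\le z\ \ (1\le j\le j^*)\qquad\text{and}\qquad\sup_{t\ge s_j}|N(t)-N(s_j)|\le ze^{-as_j}\ \ (0\le j\le j^*).
\]
By \eqref{eq:N}, $\prob[\cG^c]\le P^Ce^{-z^2/2}$. We define
\[
b_+=\max\{|b|,e^{-aT}\},\qquad U=\frac y{\omega b_+}.
\]
Then $y/\omega\le U\le ye^{3aT}$. Lemma \ref{lem:kappa}(B) gives $b_+^{-2}\le4a\kappa(T,b)$. So to prove Lemma \ref{lem:SR}, it suffices to show that
\begin{equation}\label{eq:SRgoal}
\ecost(\SR,b)\le P^CU^2.
\end{equation}

\subsection{The size of the control}

Assume that $\cG$ occurs. We show that every probe has size at most $16U$, and that every push called for has size at most $3U$ in absolute value. In particular, the safety rule never intervenes.

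By \ref{p1}, we have $|b_j-b|\le\omega^j$ during Testing. If Testing reaches Epoch $j$, then $|b|\le4\omega^{j-1}$; for $j=1$ this holds because $|b|\le1$. By \eqref{eq:omega} we then have $b_+\le4\omega^{j-1}$, so the probe has size at most $4U$. Until a push is made, \ref{p2} gives $|X(s_j)|\le y$.

Suppose that Testing succeeds in Epoch $k$. Then $|b|\ge2\omega^k$. Hence $b_+=|b|$ and $|b_k-b|\le|b|/2$. So in Epoch $k+1$ the probe has size at most $16U$, and the push has size at most $2ye^{an\ell}/|b|\le2U$ in absolute value. Moreover,
\begin{equation}\label{eq:btilde}
|\tilde b-b|\le\frac{\omega|b_k|}8\le\frac{\omega|b|}4,\qquad|\tilde b|\ge\frac34|b|,\qquad\Big|1-\frac b{\tilde b}\Big|\le\frac\omega3.
\end{equation}

Let $d_j=e^{aj\ell}|X(s_j)-X^*|$. We prove by induction that
\begin{equation}\label{eq:d}
d_j\le2y/\omega\qquad\text{for }k+1\le j\le j^*.
\end{equation}
For $j\ge1$, the noise term in \ref{p2} contributes at most $ze^{a(\ell+h)}\le y/\omega$ to $d_{j+1}$. Apart from this term, $X(s_{k+1})$ equals $(1-b/b_k)X(s_k)$. If $k<n$, we use $|1-b/b_k|\le1$ to get
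\[
d_{k+1}\le e^{an\ell}y+y/\omega\le2y/\omega.
\]
If $k=n$, we use the definition of $X^*$, together with \eqref{eq:omega} and \eqref{eq:btilde}, to get
\[
d_{k+1}\le e^{a(n+1)\ell}\,\frac{|\tilde b-b|}{|b_k|}\,y+\frac y\omega\le\frac1{\omega^2}\cdot\frac\omega8\,y+\frac y\omega\le\frac{2y}\omega.
\]
Now suppose that \eqref{eq:d} holds for some $j$. The push in Epoch $j+1$ has absolute size $d_j/|\tilde b|\le3U$, so it is carried out. By \ref{p2} and \eqref{eq:btilde},
\[
d_{j+1}\le e^{a\ell}\,\frac\omega3\,d_j+\frac y\omega\le\frac{d_j}3+\frac y\omega\le\frac{2y}\omega.
\]
This proves \eqref{eq:d} and the stated bounds on the sizes. Since $1/\tau$ and $j^*$ are at most $P^4$, the total energy spent on $\cG$ is at most $P^CU^2$.

\subsection{The position of the particle}

We still assume that $\cG$ occurs. We first check that
\begin{equation}\label{eq:target}
e^{aT}|X^*|\le3U
\end{equation}
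when Testing succeeds. We may assume that $k=n$. Then $|b|\le4\omega^{n-1}$, and so
\[
|X^*|\le y\,\frac{|b_k-b|+|\tilde b-b|}{|b_k|}\le y\Big(\frac{2\omega^n}{|b|}+\frac\omega8\Big)\le\frac{3y\,\omega^n}{|b|}.
\]
Since $e^{aT}\le\omega^{-n-1}$, this proves \eqref{eq:target}.

Let $t\le T$, and choose $j\le j^*$ with $s_j\le t\le s_{j+1}$. Then $t\le j\ell+\tau$. By \ref{p3} and our bound on the energy,
\[
|q(t)|\le e^{at}|X(s_j)|+ze^{a\ell}+P^CU.
\]
The middle term is at most $U$. For the first term there are three cases.
\begin{itemize}
\item If Testing fails, then $b_+\le4\omega^n$, and the term is at most $ye^{aT}\le y\omega^{-n-1}\le4U$.
\item If Testing succeeds and $j\le k$, the term is at most $e\cdot e^{an\ell}y\le eU$.
\item If Testing succeeds and $j>k$, the term is at most $e\,d_j+e^{aT}|X^*|\le(2e+3)U$.
\end{itemize}
Thus $|q(t)|\le P^CU$. We conclude that $\cost(\SR,b)\le P^CU^2$ on $\cG$.

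\subsection{Rare events}

Whatever the noise, every probe has size at most $3z\omega^{-n-1}\le3ye^{3aT}$, and the safety rule gives the same bound for every push. By \eqref{eq:X}, it follows that
\[
\Big(\int_0^Tu^2dt\Big)^{1/2}\le P^Cye^{3aT},\qquad\sup_{t\le T}|q(t)|\le P^Cye^{4aT}+e^{aT}\sup_t|N(t)|.
\]
The Cauchy--Schwarz inequality and \eqref{eq:N} now give
\[
\E[\cost(\SR,b)\one_{\cG^c}]\le P^Cy^2e^{8aT}e^{-z^2/4}.
\]
Since $z^2=P^4\ge9(a+T)^2\ge36aT$, the right side is at most $P^CU^2$. This proves \eqref{eq:SRgoal}, and completes the proofs of Lemma \ref{lem:SR} and Theorem \ref{thm:slow}.

\section{The strategy for fast reactions}\label{sec:fast}

Let $\rho^*=\rho+12(1+\rho)(\log\theta)/\theta$, and note that $\rho^*\le2\theta$. In this section we define a strategy $\FR$ with reaction time $h$ and show that
\begin{equation}\label{eq:FRgoal}
\ecost(\FR,b)\le(1+C/\theta)\,e^{\rho^*}\,\ecost_\op(b)\qquad\text{for all }|b|\le1.
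\end{equation}
This implies the upper bound in Theorem \ref{thm:fast}.

We will use $\SR$ as a last resort. Let $1/a\le T'\le T$. Then $h\le T'/4$, and \eqref{eq:rsqrt} gives $2a\,r(T',h)\le2a\sqrt{Th}=\sqrt{\rho\theta}\le\theta$. Also $2+a+T'\le a^2\le e^{2\theta}$. By Lemma \ref{lem:SR}, the expected cost of $\SR$ for horizon $T'$ and starting position $x'$ is therefore at most
\begin{equation}\label{eq:rescue}
e^{C_1\theta}(1+x'^2)\,\kappa(T',b),
\end{equation}
for an absolute constant $C_1$. We fix $K=C_1+1$.

We use the Epochs of Section \ref{sec:strategies} with $\tau=a^{-3}$, and we set
\[
\Lambda=\frac{e^\theta}{\theta^6},\qquad I^*=\frac{\theta^5e^{2aT}}{a^2},\qquad n=\Big\lceil\frac{\log I^*}{\log\Lambda}\Big\rceil,\qquad I_j=I^*\Lambda^{j-n}\quad(0\le j\le n).
\]
By \eqref{eq:theta} we have $\Lambda\ge2$ and $1<I^*\le e^{2aT}$. Hence $I_0\le1$ and $1\le n\le Ca$. Moreover, by \eqref{eq:rho},
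\begin{equation}\label{eq:time}
2an\ell\le2ah+\frac{4a^2Th}{\theta-6\log\theta}+\frac Ca\le\rho^*.
\end{equation}
In particular, $n\ell<T$.

The strategy $\FR$ proceeds as follows.

\medskip
\noindent\underline{Testing}: In Epoch $j$, for $j=1,\dots,n$, we apply a probe of size $\sqrt{I_j}$ and obtain an estimate $b_j$. Testing \emph{succeeds}, and stops, at the first index $k$ for which $|b_k|\sqrt{I_k}\ge\theta^2$. If there is no such index, then Testing \emph{fails} and we put $k=n$. In either case we write $x=q(s_k)$.

\smallskip
\noindent\underline{No control}: If Testing fails, we set $u=0$ after time $s_n$.

\smallskip
\noindent\underline{Feedback}: If Testing succeeds, let $\beta$ be the point of $[-1,1]$ closest to $b_k$. We apply the delayed feedback \eqref{eq:feedback} with guess $\beta$, started at time $s_k$. Define $G_\beta$ and $G_b$ by \eqref{eq:G} with $s=s_k$. The \emph{alarm} sounds at the first time $t_*\le T$, if there is one, at which
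\[
G_\beta(t_*)=\Gamma,\qquad\text{where }\Gamma=e^{K\theta}(1+x^2)\,\kappa(T,\beta).
\]
Note that $G_\beta(s_k)<\Gamma$. If the alarm does not sound, Feedback lasts until time $T$. Otherwise it lasts until time $\min\{t_*+h,T\}$.

\smallskip
\noindent\underline{Rescue}: Suppose that the alarm sounds, and let $T'=T-t_*-h$. If $T'\ge1/a$, then at time $t_*+h$ we start the strategy $\SR$ for horizon $T'$. Otherwise we set $u=0$ after Feedback ends.
\medskip

This strategy has reaction time $h$. Indeed, $\beta$ and $x$ are not used before time $s_k+h$, the alarm is not acted on before time $t_*+h$, and $\SR$ does not use its starting position during its first $h$ units of time.

Let $Z=\max_{1\le j\le n}|\zeta_j|$, and let $\cG$ now denote the event that $|\zeta_j|\le\theta$ for all $j\le k$. This event is $\cF_{s_k}$-measurable. Since $n\le Ce^\theta$, a union bound gives
\begin{equation}\label{eq:Z}
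\prob[\cG^c]\le Ce^{\theta-\theta^2/2},\qquad\E[Z^8]\le C\theta^8.
\end{equation}

\subsection{Performance during Testing}

We have $b^2I_{k-1}\le(\theta^2+Z)^2$. For $k\ge2$ this holds because Testing did not succeed in Epoch $k-1$, and for $k=1$ it holds because $I_0\le1$. Also $I_k\le I^*$. By Lemma \ref{lem:kappa}(B),
\[
\frac{I_k}{\kappa(T,b)}\le\frac{b^2I_k}{2a}+3ae^{-2aT}I^*\le\frac{\Lambda(\theta^2+Z)^2}{2a}+\frac{3\theta^5}a.
\]
Recall that $1/a=e^{\rho-\theta}$. Using \eqref{eq:opt} and \eqref{eq:Z}, we deduce that
\[
\E[I_k]\le C\theta^{-2}e^\rho\,\ecost_\op(b).
\]

The energy spent during Testing is at most $2I_k$. No pushes are made, so \ref{p2} and \ref{p3} give $|q(t)|\le e^{at}|q_0+N(t)|+e\sqrt{I_k}$ for $t\le s_k$. By \eqref{eq:time}, the expected cost up to time $s_k$ is therefore at most $Ce^{\rho^*}/a+C\,\E[I_k]$. By \eqref{eq:opt} and Lemma \ref{lem:kappa}(B), we have $\ecost_\op(b)\ge q_0^2a\ge1$. We conclude that
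\begin{equation}\label{eq:testing}
\E\int_0^{s_k}(q^2+u^2)\,dt\le\frac C\theta\,e^{\rho^*}\,\ecost_\op(b).
\end{equation}

Next we estimate the position at the end of Testing. By \ref{p2} and \eqref{eq:time}, we have $|x|\le e^{\rho^*/2}(|q_0|+\sup_t|N(t)|)$. Hence \eqref{eq:N} and \eqref{eq:theta} give
\begin{equation}\label{eq:x}
\E[x^2]\le(1+C/\theta)\,e^{\rho^*}q_0^2,\qquad\E[x^8]\le Ce^{8\theta}.
\end{equation}
Define
\[
J=J_b(s_k,x),\qquad S=(1+x^2)\,\kappa(T,b).
\]
Then $J\le J_b(0,x)\le CS$. By \eqref{eq:x} and \eqref{eq:opt},
\begin{equation}\label{eq:JS}
\E[J]\le(1+C/\theta)\,e^{\rho^*}\ecost_\op(b),\qquad\E[S]\le Ce^{\rho^*}\ecost_\op(b).
\end{equation}

\subsection{Performance after Testing}

Let $\Phi$ be the conditional expectation, given $\cF_{s_k}$, of the cost incurred after time $s_k$. We prove that
\begin{align}
\Phi&\le C(1+Z)^2e^{(K+C_1)\theta}S&&\text{always,}\label{eq:crude}\\
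\Phi&\le(1+C/\theta)J+Ce^{-\theta}S&&\text{on }\cG.\label{eq:sharp}
\end{align}

\subsubsection{The case in which Testing fails}

Here $u=0$ after time $s_n$, so $\Phi=J_0(s_n,x)$. Because Testing failed in Epoch $n$, we have $b^2I^*\le(\theta^2+|\zeta_n|)^2$. For $0<s\le T$, Lemma \ref{lem:kappa}(B) then gives
\[
\frac{\kappa(s,0)}{\kappa(s,b)}\le1+\frac{b^2e^{2aT}}{4a^2}\le1+\frac{(\theta^2+|\zeta_n|)^2}{4\theta^5}.
\]
So $\Phi$ is at most $J$ times the right side. This implies both \eqref{eq:crude} and \eqref{eq:sharp}.

\subsubsection{The cost of an alarm}

Now suppose that Testing succeeds, and let $\mu=\max\{1,b^2/\beta^2\}$. Either $|\beta|=1$ or $\beta=b_k$. In both cases,
\begin{equation}\label{eq:mu}
\mu\le(1+|\zeta_k|/\theta^2)^2.
\end{equation}
Lemma \ref{lem:kappa}(C) gives
\begin{equation}\label{eq:before}
\Gamma\le16\mu e^{K\theta}S,\qquad\text{and}\qquad G_b(t)\le16\mu e^{K\theta}S\ \text{ whenever }G_\beta(t)\le\Gamma.
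\end{equation}
This holds however poor the guess $\beta$ may be. In particular, if the alarm does not sound, then the cost after time $s_k$ is at most $16\mu e^{K\theta}S$.

Suppose that the alarm sounds, and condition on $\cF_{t_*}$. Let $t'$ be the time at which $\SR$ starts, with $t'=T$ if it never does. Then $t'$ is determined by $t_*$, and $t'-t_*\le h+1/a\le2/a$. At each time $t$ of Feedback, either $u(t)=0$ or, by Lemma \ref{lem:kappa}(A),
\[
u(t)^2\le3a\,\kappa(T-t+h,\beta)\,q(t-h)^2\le3a\,G_\beta(t-h)\le3a\Gamma.
\]
So the energy spent between $t_*$ and $t'$ is at most $3ah\Gamma\le\Gamma$. We apply Lemma \ref{lem:square}(B) from time $t_*$ and use \eqref{eq:before} to get
\[
\E[G_b(t')\,|\,\cF_{t_*}]\le C\big(G_b(t_*)+\kappa(T,b)+\Gamma\big)\le C\mu e^{K\theta}S.
\]
The cost between $s_k$ and $t'$ is at most $G_b(t')$. By \eqref{eq:rescue}, the expected cost after $t'$, given $\cF_{t'}$, is at most $e^{C_1\theta}(S+G_b(t'))$. Therefore, if the alarm sounds,
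\begin{equation}\label{eq:alarm}
\E\Big[\int_{s_k}^T(q^2+u^2)\,dt\,\Big|\,\cF_{t_*}\Big]\le C\mu e^{(K+C_1)\theta}S.
\end{equation}
Combining \eqref{eq:mu}, \eqref{eq:before} and \eqref{eq:alarm} proves \eqref{eq:crude}.

\subsubsection{The case in which the guess is accurate}

Suppose that Testing succeeds and $\cG$ occurs, and condition on $\cF_{s_k}$. We have $|b_k-b|\le\theta/\sqrt{I_k}\le|b_k|/\theta$. Hence $b\neq0$ and
\[
|\beta-b|\le|b_k-b|\le2|b|/\theta.
\]
By \eqref{eq:theta}, Lemma \ref{lem:feedback} applies with $\varepsilon=2/\theta$. Until the alarm sounds, our particle follows the same path as it would under delayed feedback continued to time $T$.

By Lemma \ref{lem:feedback}(A), the event that the alarm does not sound contributes at most $(1+C/\theta)J$ to $\Phi$. Lemma \ref{lem:kappa}(A) gives $\Gamma\ge\frac12e^{K\theta}S$. So by Lemma \ref{lem:feedback}(B), the alarm sounds with conditional probability at most $CJ^2/\Gamma^2\le Ce^{-2K\theta}$. Since $\mu\le4$ on $\cG$, \eqref{eq:alarm} shows that this event contributes at most
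\[
Ce^{(C_1-K)\theta}S=Ce^{-\theta}S
\]
to $\Phi$. This proves \eqref{eq:sharp}.

\subsection{Putting it all together}

By \eqref{eq:sharp} and \eqref{eq:JS},
\[
\E[\Phi\one_\cG]\le(1+C/\theta)\,e^{\rho^*}\ecost_\op(b).
\]
By \eqref{eq:crude}, \eqref{eq:Z}, \eqref{eq:x} and H\"older's inequality,
\[
\E[\Phi\one_{\cG^c}]\le e^{C\theta}\,\kappa(T,b)\,\prob[\cG^c]^{1/2}\le\theta^{-1}\,\ecost_\op(b).
\]
Adding these two estimates to \eqref{eq:testing} gives \eqref{eq:FRgoal}. This completes the proof of Theorem \ref{thm:fast}.

\begin{proof}[Proof of Corollary \ref{cor}]
For $h\le a^{-3/2}$, Part (C) follows from Theorem \ref{thm:fast}, since $\theta\ge\log a\to\infty$. For $h>a^{-3/2}$ with $h\to0$, both $\log a$ and $ah$ are $o(a\sqrt{Th})$. Since $\rho\le2a\sqrt{Th}\le\rho+\log a$, Part (C) then follows from Theorem \ref{thm:slow} and \eqref{eq:rsqrt}.

Under the hypothesis of (B), equation \eqref{eq:rho} gives $\rho\to4c$, so (B) follows from (C).

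By \eqref{eq:rho}, $\rho$ is bounded if and only if $h=O(a^{-2}\log a)$. Together with (C), this proves (A) when $h\to0$. In general, suppose that $\cR$ is bounded. By monotonicity it remains bounded when $h$ is replaced by $\min\{h,a^{-3/2}\}$. Hence $\min\{h,a^{-3/2}\}=O(a^{-2}\log a)$, and so $h=O(a^{-2}\log a)$.
\end{proof}

\end{document}
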